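# Nearly Tight Error Bounds for Gaussian Inference in Tree Collective Graphical Models with Exact Node Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Sheldon and Dietterich (2014) proposed a Gaussian approximation (GCGM) to the collective graphical model and justified it for a fixed model and a growing population. This paper determines its worst-case accuracy at finite population size, up to a logarithmic factor, for tree models whose node counts are observed exactly. The error is the expected relative $\ell_1$ distance from the exact posterior mean of an edge table, with data drawn from the model. For $N$ individuals and $L$ states, with $N\ge L$ and $L$ above an absolute constant, we construct a model on which every estimator that is affine in the observations has error at least of order
$$\min\{(L/N)^{3/4},\ L^{3/2}/N\}.$$
This covers every Gaussian approximation chosen before the data are seen. We then prove that the GCGM attains this bound within a factor $O(\log(2+N/L))$ on every tree model, with no assumption on its probabilities. By contrast, the convex MAP approximation can have error of order $(L/N)^{1/2}$ throughout the range $L\le N\le L^3$.

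## 1. Introduction

Suppose that $N$ birds move independently among $L$ sites according to a known Markov chain, and that every site is counted every day. We would like to know how many birds flew along each route. The collective graphical model (CGM) of Sheldon and Dietterich (2011) gives the posterior distribution of these flows, but working with it exactly is expensive.

Two fast approximations are available. Sheldon et al. (2013) relax the search for the posterior mode to a convex program. With exact node counts this MAP approximation is matrix scaling (see Singh et al., 2020). Liu et al. (2014) instead replace the counts by a Gaussian vector with the same mean and covariance, the GCGM. They prove a central limit theorem for each fixed model. In their simulations, which use Poisson noise, the relative $\ell_1$ error grows only slowly with $L$ when $N=30L$, and it is often smaller than that of MAP. It increases as the transition probabilities become extreme.

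The closest later results concern a single table with given margins. Harchaoui et al. (2020) expand its conditional mean to second order as $N\to\infty$, for a fixed model satisfying spectral gap and moment conditions. Duan et al. (2026) allow the dimensions to grow. They prove rates and central limit theorems for linear statistics of the table around the matrix scaling solution, assuming uniformly bounded logarithmic costs. Neither result gives a bound that is uniform over models.

Three questions therefore remain. How large can the error of the GCGM be for given $N$ and $L$? Could another Gaussian do better? And can the GCGM be proved to have an advantage over MAP? This paper answers them in the worst case over tree models, for exact node counts drawn from the model and $N\ge L\ge L_0$, where $L_0$ is an absolute constant. Put
$$\phi(N,L)=\min\Big\{\Big(\frac LN\Big)^{3/4},\ \frac{L^{3/2}}N\Big\},\qquad \Lambda=\log\Big(2+\frac NL\Big).$$
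Theorem 1 gives a model on which every affine estimator has expected relative error $\Omega(\phi)$. Theorem 2 shows that the GCGM has error $O(\phi\Lambda)$ on every model. Theorem 3 gives a model on which MAP has error $\Omega(\min\{(L/N)^{1/2},L^2/N\})$. The examples combine one heavily used route with many rarely used ones. Small errors on the rare routes add up, and the margin constraints copy their sum to every step of the heavy route.

The upper bound rests on a fact that is not specific to CGMs. For a homogeneous strongly Rayleigh distribution, the mean squared distance between the conditional mean of a coordinate and its linear regression is controlled by entropy. This complements the central limit theorem of Ghosh et al. (2017) for such distributions. We prove it with the stochastic localization of Eldan (2013).

## 2. Problem Statement and Notation

The individual model is a graphical model on a tree, and each variable has $L$ states. We draw $N$ independent individuals and observe all node counts. Fix a tree edge $uv$, with $L\times L$ marginal $\mu$ and count table $n$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Entropy is denoted by $H$.

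**The State Graph.** Let $V$ be the set of the $L$ rows and $L$ columns of the table. Each *cell* $f=(i,j)$ with $\mu_f>0$ joins row $i$ to column $j$, which makes $V$ a bipartite graph. With $e_x$ the unit vectors of $\mathbb R^V$, define
$$b_f=e_j-e_i,\qquad d=\sum_f n_fb_f,\qquad Q=\sum_f\mu_fb_fb_f^T.$$
The vector $d$ lists the column sums and the negated row sums of $n$.

**Estimators and Their Error.** Let $m$ be the exact posterior mean of $n$, and let $g$ be its posterior mean under the GCGM. Since the GCGM matches two moments, $g$ is the *affine projection* of $n$, that is, its least-squares predictor among affine functions of the observations. Any other joint Gaussian chosen before seeing the data also yields an affine estimator. We have $\|m\|_1=N$, so the expected relative error of an estimator $\hat n$, in the metric of Liu et al. (2014), is
$$\operatorname{err}(\hat n)=\mathbb E\|\hat n-m\|_1/N.$$

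**Proposition 1.**

*(i) Both $m$ and $g$ depend on the observations only through $d$, and $g_f=\mu_fb_f^TQ^+d$, where $Q^+$ is the pseudoinverse. The same formula gives the affine projection when the $n_f$ are independent Poisson variables with means proportional to $\mu_f$.*

*(ii) For fixed $\mu$, $\operatorname{err}(g)$ is nonincreasing in $N$.*

*Proof.* Given the node counts, the CGM is a product over tree edges. The factor for $uv$ is $\prod_f\mu_f^{n_f}/n_f!$, restricted to tables with the observed margins. This proves the claim for $m$.

For an individual in cell $e$, put $R_f(e)=\mathbb I(e=f)-\mu_fb_f^TQ^+b_e$. Then $\sum_e\mu_eR_f(e)b_e=0$. The coordinates of this identity say that $R_f$ has mean zero given the state at $u$, and also given the state at $v$. By the Markov property it is uncorrelated with every node indicator. Summing over individuals proves the formula for $g$. In the Poisson case, the same identity shows that $\sum_eR_f(e)n_e$ is centered and uncorrelated with $d$.

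For (ii), let $R^a$ be the residual table of individual $a$. For $k\le N$, exchangeability gives
$$\frac{m-g}N=\mathbb E\Big[\frac1k\sum_{a\le k}R^a\,\Big|\,d\Big].$$
Conditioning also on the margins of the first $k$ individuals can only increase the expected norm. It produces the normalized error table for population $k$. ∎

The formula for $g$ is a least-squares adjustment to known margins, as in Deming and Stephan (1940).

## 3. A Lower Bound for Gaussian Approximations

Our examples are made of *blocks*. A block consists of a row $i_0$ and a column $j_0$ joined by internally disjoint paths in the state graph. There is one *heavy* path with an odd number $\ell$ of cells, and there are $W$ *light* paths with three cells each. A block uses $(\ell+1)/2+W$ rows and equally many columns. All probability not assigned to blocks goes to one isolated *reservoir* cell.

Let $n_{k1},n_{k2},n_{k3}$ be the counts on light path $k$, starting from $i_0$, and put
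$$J=\sum_{k=1}^W\min(n_{k1},n_{k3}).$$
The margins at the two interior vertices of the path reveal $n_{k1}-n_{k3}$, and hence $n_{k1}-\min(n_{k1},n_{k3})$. The margins at $i_0$ and along the heavy path then express each heavy count as a function of $d$ plus or minus $J$.

Suppose that $n_{k1}$ and $n_{k3}$ have mean $\varepsilon$. Then $\mathbb E\min(n_{k1},n_{k3})^2\le\mathbb E\,n_{k1}n_{k3}\le\varepsilon^2$. Increasing functions of disjoint sets of multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Therefore, for every heavy cell $f$,
$$\mathbb EJ\le\varepsilon^2W,\qquad \mathbb E|n_f-m_f|\le\sqrt{\operatorname{Var}J}\le\varepsilon\sqrt W.\tag{1}$$
We will see that an affine estimator misses $n_f$ by order $\sqrt{\varepsilon W}$.

**Theorem 1.** *There is an absolute constant $L_0$ such that, whenever $N\ge L\ge L_0$, some two-node model satisfies $\operatorname{err}(\hat n)\gtrsim\phi(N,L)$ for every estimator $\hat n$ that is affine in the exact node counts. The coefficients of $\hat n$ may depend on the model and on $N$.*

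*Proof.* Let $K\ge7$ be an integer constant chosen below, and assume $L\ge K+2$. Let $\ell$ be the largest odd integer not exceeding $\min\{\sqrt{N/L},(L-1)/(K+1)\}$, and put $W=K\ell$. Give each heavy cell expected count $\ell^2$ and each light cell expected count $\varepsilon=1/K$.

Take $\lfloor(L-1)/((K+1)\ell)\rfloor$ disjoint blocks. They use at most $L-1$ rows and $L-1$ columns. Their total expected count is at most $4\ell^2L/(K+1)\le N/2$, so the reservoir has probability at least $1/2$.

Fix a heavy cell $f$. Since $\hat n$ is affine,
$$n_f-\hat n_f=\text{const}+\sum_e\theta_en_e,\qquad \theta_{(i,j)}=\mathbb I((i,j)=f)-\alpha_i-\beta_j.$$
The total count is fixed, so we may shift all $\alpha_i$ to make $\theta$ vanish on the reservoir. The alternating sum of $\theta$ along a light path in the block of $f$ is $-\alpha_{i_0}-\beta_{j_0}$. Along the heavy path it differs from this by $\pm1$. One of these two numbers has absolute value at least $1/2$, so one of the following holds.

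- (a) The sum of $\theta_e^2$ over the heavy path is at least $1/(4\ell)$.
- (b) Each of the $W$ light paths has a cell with $|\theta_e|\ge1/6$.

Let $f_1,\dots,f_N$ be the cells of the individuals, and let $f'_1,\dots,f'_N$ be an independent copy. Let $n'_e$ count the indices $a$ for which $f_a=e$ and $f'_a$ is the reservoir. Symmetrization and Khintchine's inequality give
$$\mathbb E|n_f-\hat n_f|\ge\frac12\,\mathbb E\Big|\sum_a(\theta_{f_a}-\theta_{f'_a})\Big|\gtrsim\mathbb E\Big(\sum_e\theta_e^2n'_e\Big)^{1/2}.\tag{2}$$
Any sum of the $n'_e$ is binomial, with at least half the mean of the corresponding sum of the $n_e$. By Hölder's inequality, a binomial $Y$ with mean $\nu\ge1/2$ satisfies $\mathbb E\sqrt Y\ge\nu^{3/2}/\sqrt{\mathbb EY^2}\ge\sqrt{\nu/3}$.

In case (a), concavity of the square root bounds the last expectation in (2) below by $(4\ell)^{-1/2}\sqrt{\ell^2/6}$. In case (b), the $W$ cells have total expected count $\ell$, which gives the bound $\frac16\sqrt{\ell/6}$. In both cases $\mathbb E|n_f-\hat n_f|\ge c_0\sqrt\ell$, where $c_0>0$ does not depend on $K$.

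Choose $K\ge4/c_0^2$. By (1),
$$\mathbb E|\hat n_f-m_f|\ge c_0\sqrt\ell-\sqrt{\ell/K}\ge c_0\sqrt\ell/2.$$
There are $\Omega(L)$ heavy cells, and $L\sqrt\ell\gtrsim\min\{L^{3/4}N^{1/4},L^{3/2}\}=N\phi$. ∎

**Remark:** Zero probabilities are not essential. For fixed $N$ there are finitely many possible values of $d$, and their probabilities and posterior means are continuous in $\mu$. The bound therefore survives a small perturbation that makes $\mu$ positive.

## 4. Matching the Lower Bound with the GCGM

**Theorem 2.** *For every tree model with $L$ states per variable, every tree edge, and every $N\ge L$, the GCGM with exact node counts satisfies $\operatorname{err}(g)\lesssim\phi(N,L)\,\Lambda$.*

We first bound the third moments of stable distributions. We use this to compare their conditional moments with Gaussian ones, and then apply the comparison to one cell at a time.

### 4.1 Stable Distributions

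**Definition 1.** A random integer vector $c=(c_v)_{v\in V}$ is *stable* if it has finite support, its coordinate sum is constant, and $\mathbb E\prod_v\zeta_v^{c_v}\ne0$ whenever all $\zeta_v$ have positive imaginary part.

We use the following known properties (Borcea et al., 2009).

- Stability is preserved by independent sums, integer shifts, negation, merging coordinates into their sum, and conditioning on the value of a coordinate.
- After a shift, the coordinates can be split into sums of $\{0,1\}$ variables that are jointly stable. This is called polarization.
- Each coordinate is distributed as an integer plus a sum of independent Bernoulli variables. Distinct coordinates have nonpositive covariance.

Reweighting by $\exp(ac_v-tc_v^2/2)$, for real $a$ and $t\ge0$, also preserves stability. By Laguerre's theorem these weights form a positive multiplier sequence, and such a sequence preserves stability when applied to one variable (Borcea and Brändén, 2009).

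Put $k_{vx}=-\operatorname{Cov}(c_v,c_x)\ge0$ for $x\ne v$. Because the coordinate sum is constant,
$$\operatorname{Var}(h\cdot c)=\sum_{\{v,x\}}k_{vx}(h_v-h_x)^2.$$
The covariance is thus the energy of an electrical network with conductances $k$. With $\bar c=c-\mathbb Ec$, define
$$\mathcal E_v(h)=\sum_{x\ne v}k_{vx}(h_v-h_x)^2,\qquad \kappa_v(h,h')=\mathbb E[(h\cdot\bar c)(h'\cdot\bar c)\,\bar c_v].$$
Note that $\mathcal E_v(h)\le\operatorname{Var}(h\cdot c)$.

**Proposition 2.** *If $c$ is stable, then $\kappa_v(h,h')^2\le\mathcal E_v(h)\,\mathcal E_v(h')$ for all $v,h,h'$.*

*Proof.* Since $\kappa_v$ is a symmetric bilinear form, it suffices to prove $|\kappa_v(h,h)|\le\mathcal E_v(h)$. Under polarization, both $\kappa_v(h,h)$ and $\mathcal E_v(h)$ add over the pieces of $v$. We may therefore assume that $c$ is binary, with $\pi=\Pr(c_v=1)\in(0,1)$. Adding a constant to $h$ changes neither side, so let $h_v=0$.

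Use subscripts $0$ and $1$ for conditioning on $c_v$. For $x\ne v$, put $q_x=\mathbb E_0c_x-\mathbb E_1c_x$. Then $k_{vx}=\pi(1-\pi)q_x$, and $q$ is a probability vector.

Let $G_0,G_1$ be the conditional generating functions of the other coordinates, and let $F=G_0/G_1$. This function is homogeneous of degree one, with $F(\mathbf 1)=1$ and $\nabla F(\mathbf 1)=q$. If its arguments lie in the upper half-plane, then $\operatorname{Im}F\ge0$. Otherwise $\zeta_v=-(1-\pi)F/\pi$ would contradict stability.

It follows that the real rational function $s\mapsto F(s\mathbf 1+h)$ maps the upper half-plane into its closure. At infinity,
$$F(s\mathbf 1+h)=s+q\cdot h+\frac{h^T\nabla^2F(\mathbf 1)h}{2s}+O(s^{-2}).$$
Such a function has the form $s+\text{const}+\sum_k r_k/(s_k-s)$ with $r_k\ge0$. Hence $h^T\nabla^2F(\mathbf 1)h\le0$. (Concavity of such ratios is familiar for hyperbolic polynomials; see Bauschke et al., 2001.)

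Differentiating $\log F(e^{sh})$ twice at $s=0$ now gives
$$\operatorname{Var}_0(h\cdot c)-\operatorname{Var}_1(h\cdot c)\le\sum_xq_xh_x^2-(q\cdot h)^2.$$
Replacing $c$ by $\mathbf 1-c$ exchanges the two variances and leaves $q$ unchanged, so the bound holds for the absolute difference. Finally,
$$\kappa_v(h,h)=\pi(1-\pi)\big[\operatorname{Var}_1(h\cdot c)-\operatorname{Var}_0(h\cdot c)+(1-2\pi)(q\cdot h)^2\big].$$
Its absolute value is at most $\pi(1-\pi)\sum_xq_xh_x^2=\mathcal E_v(h)$. ∎

### 4.2 Conditional Means and Variances

Let $T\subseteq V$, and let $I\subseteq T$ be either a single vertex $\{j\}$ or a pair $\{i,j\}$. We predict $c_j$ from
$$\Gamma=c_{V\setminus T}\ \text{ if }I=\{j\},\qquad \Gamma=(c_{V\setminus T},\,c_i+c_j)\ \text{ if }I=\{i,j\}.$$
Let $M=\mathbb E[c_j\mid\Gamma]$ and $\sigma^2=\operatorname{Var}(c_j\mid\Gamma)$. Their Gaussian counterparts are the affine projection $\hat M$ of $c_j$ on $\Gamma$ and the constant $\hat\sigma^2=\mathbb E(c_j-\hat M)^2$. Define the *defect*
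$$\delta=\mathbb E(M-\hat M)^2+\mathbb E(\sigma-\hat\sigma)^2.$$

**Proposition 3.** *Let $c$ be stable and $T\subseteq V$. There are numbers $a_x\ge0$, $x\in T$, with $\sum_{x\in T}a_x\le20\sum_{v\in V}H(c_v)$, such that $\delta\le\sum_{x\in I}a_x$ for every choice of $I$ and $j$ as above.*

Thus the defects of disjoint sets $I$ share a single entropy budget. The proof, in Appendix A, reveals the coordinates gradually through Gaussian noise and applies Proposition 2 at each instant.

### 4.3 Inferring Edge Counts

Fix $\tau\in[1/2,1]$, and let the $n_f$ be independent Poisson variables with means $w_f=\tau N\mu_f$. The total count is a function of $d$, so $m$ and $g$ are the same functions of $d$ as before.

A Bernoulli multiple of $b_f$ is stable. Hence $d$ is a limit of stable vectors, and Proposition 3 applies to it (Appendix B). Let $\nu_x$ be the expected count at vertex $x$ when $\tau=1$, so that $\sum_x\nu_x=2N$. The geometric law maximizes entropy for a given mean, which gives
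$$H(d_x)\le1+\log(1+\nu_x),\qquad \sum_xH(d_x)\lesssim L\Lambda.\tag{3}$$
Put $\rho_f=\mu_fb_f^TQ^+b_f=\operatorname{Var}(g_f)/w_f$. Then $\sum_f\rho_f=\operatorname{rank}Q\le2L$.

In the analysis we hide the margins in a set $S\subseteq V$. Let $m^S$ and $g^S$ be the conditional mean and affine projection of $n$ given $d_{V\setminus S}$, and let
$$\mathcal K(S)=\sum_f\mathbb E\big[m_f^S\log(m_f^S/w_f)\big].$$
For a cell $f$, let $I$ be the set of its endpoints outside $S$. If $I$ is nonempty, fix $j\in I$ and let $\delta_f(S)$ be the defect for $c=d$ and $T=S\cup I$. Otherwise put $\delta_f(S)=0$.

**Proposition 4.** *In the Poisson model, for every $S\subseteq V$,*
$$\mathbb E\|m^S-g^S\|_1\lesssim\Big(\sum_f\rho_f\delta_f(S)\Big)^{1/2}\big(L+\mathcal K(S)\big)^{1/2}+L+\mathcal K(S).$$

*Proof.* If $I$ is empty, then $m_f^S=g_f^S=w_f$. Otherwise let $Z=\pm d_j$ be the count at $j$, and give $M$ and $\hat M$ the same sign. Observing $d_{V\setminus S}$ is linearly equivalent to observing $(\Gamma,Z)$. Moreover, $n_f$ is independent of $(\Gamma,Z-n_f)$. If $p$ is the law of $Z$ given $\Gamma$, it follows that
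$$m_f^S=w_f\frac{p(Z-1)}{p(Z)},\qquad g_f^S=w_f+w_f\frac{Z-\hat M}{\hat\sigma^2}.$$
In particular, $w_f/\hat\sigma^2=\operatorname{Var}(g_f^S)/w_f\le\rho_f$. Appendix B proves the one-dimensional estimates
$$\sum_k\Big|p(k-1)-p(k)-\frac{(k-M)p(k)}{1+\sigma^2}\Big|\lesssim\frac1{1+\sigma^2},\tag{4}$$
$$\sum_kp(k-1)\log\frac{p(k-1)}{p(k)}\ge\frac1{4(1+\sigma^2)}.\tag{5}$$
Put $\lambda_f=\mathbb E[w_f/(1+\sigma^2)]$. By (5), $\sum_f\lambda_f\le4\mathcal K(S)$. By (4), up to a term whose expected absolute value is $O(\lambda_f)$, the difference $m_f^S-g_f^S$ equals
$$w_f(Z-M)\frac{\hat\sigma^2-\sigma^2-1}{(1+\sigma^2)\hat\sigma^2}-w_f\frac{M-\hat M}{\hat\sigma^2}.$$
Given $\Gamma$, the mean of $|Z-M|$ is at most $\sigma$. The first term therefore has conditional expected absolute value at most
$$|\sigma-\hat\sigma|\Big(\frac{w_f}{\hat\sigma^2}+\frac{w_f}{\hat\sigma\sqrt{1+\sigma^2}}\Big)+\frac{w_f}{\hat\sigma^2}.$$
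Cauchy–Schwarz now gives
$$\mathbb E|m_f^S-g_f^S|\lesssim\sqrt{\rho_f\delta_f(S)}\,\big(\sqrt{\rho_f}+\sqrt{\lambda_f}\big)+\rho_f+\lambda_f.$$
Sum over $f$ and apply Cauchy–Schwarz again. ∎

*Proof of Theorem 2.* Let $N'\sim\text{Poisson}(\tau N)$ be the total count. By Proposition 1(ii), the Poisson model satisfies
$$\mathbb E\|m-g\|_1\ge\operatorname{err}(g)\,\mathbb E[N'\,\mathbb I(N'\le N)]\gtrsim N\operatorname{err}(g),$$
where $\operatorname{err}(g)$ refers to the fixed population $N$. It therefore suffices to bound the Poisson error, averaged over $\tau$ uniform on $[1/2,1]$.

Appendix B shows that $\mathcal K(S)=\tau\,\partial_\tau H(d_{V\setminus S})$. Both $\mathcal K(S)$ and
$$\mathcal K(\emptyset)-\mathcal K(S)=\sum_f\mathbb E\big[m_f\log(m_f/m_f^S)\big]$$
are nonnegative. Integrating in $\tau$ and using (3), we obtain
$$\mathbb E_\tau\mathcal K(S)\lesssim L\Lambda,\qquad \mathbb E_\tau[\mathcal K(\emptyset)-\mathcal K(S)]\le2\sum_{x\in S}\big(1+\log(1+\nu_x)\big).\tag{6}$$

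**The bound $L^{3/2}\Lambda$.** Take $S=\emptyset$. Proposition 3 and (3) give $\delta_f\lesssim L\Lambda$ for every $f$. Proposition 4 and (6) then bound the averaged error by $O(L^{3/2}\Lambda)$.

**The bound $L^{3/4}N^{1/4}\Lambda$.** We hide a random set, in the spirit of the random conditioning of Raghavendra and Tan (2012). Put $\eta=\sqrt{L/N}$. Independently of everything else, select a $\text{Poisson}(\eta\rho_f)$ number of copies of each cell $f$. Let $S$ be the set of their endpoints, so that $\mathbb E|S|\le4\eta L$.

For a selected copy $f$, let $S^{-f}$ be the set of endpoints of the other selected copies. The Poisson identity $\mathbb E[Y\psi(Y-1)]=\mathbb EY\cdot\mathbb E\psi(Y)$ gives
$$\eta\,\mathbb E\sum_f\rho_f\delta_f(S)=\mathbb E\sum_{f\text{ selected}}\delta_f(S^{-f}).$$
Every nonzero defect on the right has the same set $T=S$. Its set $I$ consists of the endpoints touched by no other selected copy, so these sets are disjoint. Proposition 3 bounds the whole sum by $O(L\Lambda)$. Averaging Proposition 4 over $S$ and $\tau$, we get
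$$\mathbb E\|m^S-g^S\|_1\lesssim L\Lambda/\sqrt\eta.\tag{7}$$

It remains to bound the cost of hiding $S$. The arrays $m/(\tau N)$ and $m^S/(\tau N)$, multiplied by the law of $d$, are probability distributions on pairs $(f,d)$. For fixed $S$ and $\tau$, Pinsker's inequality gives
$$\mathbb E\|m-m^S\|_1\le\sqrt{2N\big(\mathcal K(\emptyset)-\mathcal K(S)\big)}.$$
In (6), use $1+\log(1+\nu_x)\le\log r+(1+\nu_x)/r$ with $r=N/(\eta L)$. The sum over $S$ then has mean at most $4\eta L\log r+4N/r\lesssim\eta L\Lambda$. Hence the average of $\mathbb E\|m-m^S\|_1$ is $O(\sqrt{N\eta L\Lambda})$.

The variables $(n_f-w_f)/\sqrt{w_f}$ are orthonormal. The variables $(g_f-g_f^S)/\sqrt{w_f}$ are their images under an orthogonal projection of rank at most $|S|$. Thus $\sum_f\mathbb E(g_f-g_f^S)^2/w_f\le|S|$, and $\mathbb E\|g-g^S\|_1\le\sqrt{N|S|}$.

Together with (7), these estimates bound the averaged error by a constant times
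$$L\Lambda/\sqrt\eta+\sqrt{N\eta L\Lambda}\lesssim L^{3/4}N^{1/4}\Lambda.\qquad∎$$

## 5. Comparison with the MAP Approximation

With exact node counts, the approximation of Sheldon et al. (2013) returns the nonnegative real table $z$ that has the observed margins, is supported on the cells, and minimizes $\sum_fz_f\log(z_f/N\mu_f)$. In our next example its errors on many light paths share a sign. They add up to order $W$, whereas the errors in Section 3 added up to order $\sqrt W$.

**Theorem 3.** *There is an absolute constant $L_0$ such that, whenever $N\ge L\ge L_0$, some two-node model with exact node counts satisfies $\operatorname{err}(z)\gtrsim\min\{(L/N)^{1/2},L^2/N\}$.*

*Proof.* Use one block, with $W=\lfloor L/8\rfloor$ and with $\ell$ the largest odd integer not exceeding $\min\{\sqrt{N/L},L\}$. Heavy cells have expected count $w=\ell W$. Each light path has expected counts $(\varepsilon,1,\varepsilon)$, where $\varepsilon=1/200$. The block fits in the table and has total expected count below $N/2$.

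Number the heavy cells $r=1,\dots,\ell$ starting from $i_0$. Since $z$ and $n$ have the same margins,
$$z_r=n_r+(-1)^r\Delta,\qquad \Delta=\sum_k\min(z_{k1},z_{k3})-J.$$
Put $\xi_r=n_r/w-1$ and consider three events.

- (a) At least $W/5$ light paths have $n_{k1}=n_{k3}=0<n_{k2}$.
- (b) $J\le10\varepsilon^2W$.
- (c) Both $|\sum_r(-1)^r\xi_r|$ and $\sum_r\xi_r^2$ are at most $0.01$.

A given path fails the condition in (a) with probability at most $e^{-1}+2\varepsilon<0.4$. By Markov's inequality, (a) fails with probability at most $1/2$. By (1), (b) fails with probability at most $0.1$. Both $\mathbb E(\sum_r(-1)^r\xi_r)^2$ and $\mathbb E\sum_r\xi_r^2$ are at most $\ell/w=1/W$, so (c) fails with probability at most $0.1$ for large $L$. All three events hold with probability at least $0.3$.

Suppose that they hold and that $|\Delta|<\varepsilon W/20$. Then the bounds in (c) hold for $z_r/w-1$, with $0.02$ in place of $0.01$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,
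$$\Pi:=\prod_r(z_r/w)^{(-1)^{r+1}}\ge e^{-0.04}>1/2.$$
On a light path counted in (a), $z$ has the form $(x,n_{k2}-x,x)$. Increase $x$ and compensate along the heavy path. The derivative of the objective is
$$\log\frac{x^2}{\varepsilon^2(n_{k2}-x)}-\log\Pi.$$
If $x<\varepsilon/2$, the move is feasible and the derivative is negative. Optimality thus forces $x\ge\varepsilon/2$. This gives $\Delta\ge\varepsilon W/10-10\varepsilon^2W=\varepsilon W/20$, a contradiction.

Hence $\mathbb E|\Delta|\ge0.015\,\varepsilon W$. By (1), $\mathbb E|z_r-m_r|\ge0.015\,\varepsilon W-\varepsilon\sqrt W\gtrsim L$ for large $L$. Summing over the $\ell$ heavy cells proves the theorem. ∎

Table 1 collects the results. For $L\le N\le L^3$, the worst-case error of MAP is at least a constant times $(N/L)^{1/4}/\Lambda$ times that of the GCGM. This compares worst cases, and it does not say that the GCGM is better on every model.

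*Table 1. Order of the worst-case relative error with exact node counts and $L\ge L_0$.*

| | $L\le N\le L^3$ | $N\ge L^3$ |
|---|---|---|
| Every affine estimator, at least | $(L/N)^{3/4}$ | $L^{3/2}/N$ |
| GCGM, at most | $(L/N)^{3/4}\Lambda$ | $L^{3/2}\Lambda/N$ |
| MAP, at least | $(L/N)^{1/2}$ | $L^2/N$ |

## 6. Concluding Remarks

For tree models with exact node counts and $N\ge L\ge L_0$, the worst-case relative error of the GCGM lies between constant multiples of $\phi$ and $\phi\Lambda$. No choice of Gaussian mean and covariance made before seeing the data improves it by more than a factor $O(\Lambda)$. We do not know whether this logarithm is necessary. The results do not cover noisy observations, and Theorem 1 does not apply to Gaussians refitted to the data, as in expectation propagation.

## References

Barbour, A. D. and Xia, A. Poisson perturbations. *ESAIM: Probability and Statistics*, 3, 1999.

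Bauschke, H. H., Güler, O., Lewis, A. S., and Sendov, H. S. Hyperbolic polynomials and convex analysis. *Canadian Journal of Mathematics*, 53, 2001.

Borcea, J. and Brändén, P. The Lee–Yang and Pólya–Schur programs. I. Linear operators preserving stability. *Inventiones Mathematicae*, 177, 2009.

Borcea, J., Brändén, P., and Liggett, T. M. Negative dependence and the geometry of polynomials. *Journal of the AMS*, 22, 2009.

Deming, W. E. and Stephan, F. F. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Annals of Mathematical Statistics*, 11, 1940.

Duan, D., Lyu, H., and Powell, W. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616, 2026.

El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 2022.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

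Ghosh, S., Liggett, T. M., and Pemantle, R. Multivariate CLT follows from strong Rayleigh property. In *ANALCO*, 2017. arXiv:1607.03036.

Harchaoui, Z., Liu, L., and Pal, S. Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963, 2020.

Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

Liu, L.-P., Sheldon, D., and Dietterich, T. G. Gaussian approximation of collective graphical models. In *ICML*, 2014. arXiv:1405.5156.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

Sheldon, D. and Dietterich, T. G. Collective graphical models. In *NIPS*, 2011.

Sheldon, D., Sun, T., Kumar, A., and Dietterich, T. G. Approximate inference in collective graphical models. In *ICML*, 2013.

Singh, R., Haasler, I., Zhang, Q., Karlsson, J., and Chen, Y. Inference with aggregate data: an optimal transport approach. arXiv:2003.13933, 2020.

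## A. Proof of Proposition 3

**Localization.** Put $U=V\setminus T$. For each $v\in U$, observe $tc_v$ plus an independent Brownian motion, and let $P_t$ be the posterior law of $c$ at time $t$. This is stochastic localization in the form described by El Alaoui and Montanari (2022). The law $P_t$ is a Gaussian reweighting of $P_0$, so it is stable and has the same support. It converges almost surely to $P_0(\cdot\mid c_U)$, and it satisfies the filtering equation
$$dP_t(c)=P_t(c)\sum_{v\in U}\bar c_v\,dB_v,$$
where the $B_v$ are independent Brownian motions. Here and below, $\bar c$, $k$, $\mathcal E_v$ and $\kappa_v$ are computed under $P_t$. By Itô's formula, $H(P_t)$ has drift $-\frac12\sum_{v\in U}\operatorname{Var}_t(c_v)$. Therefore
$$\mathbb E\int_0^\infty\sum_{v\in U}\operatorname{Var}_t(c_v)\,dt=2H(c_U).\tag{8}$$

**The residual variance.** Let $D(P)=\min_\gamma\mathbb E_P(c_j-\gamma)^2$, where $\gamma$ ranges over affine functions of $\Gamma$. This is a smooth function of $P$ among laws with the given support. Write the optimal residual as $R=h\cdot\bar c$. Minimizing a quadratic shows that, for centered $\psi$,
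$$D\big((1+s\psi)P\big)=D(P)+s\,\mathbb E_P[R^2\psi]-s^2\sup_\gamma\frac{(\mathbb E_P[R\gamma\psi])^2}{\mathbb E_P\gamma^2}+O(s^3).$$
Take $\psi=\bar c_v$ with $v\in U$, and write $\gamma=\text{const}+h'\cdot\bar c$. Since $R$ is orthogonal to $\bar c_v$, the numerator is $\kappa_v(h,h')^2$. The denominator is at least $\mathcal E_v(h')$. By Proposition 2 and Itô's formula, $D_t=D(P_t)$ satisfies
$$dD_t=\sum_{v\in U}\kappa_v(h,h)\,dB_v-\beta_t\,dt,\qquad 0\le\beta_t\le E_t:=\sum_{v\in U}\mathcal E_v(h).\tag{9}$$
Its quadratic variation has rate at most $\sum_v\mathcal E_v(h)^2\le D_tE_t$.

Let $P_\infty=P_0(\cdot\mid c_U)$, and let $\pi_t\to1$ be the mass that $P_t$ gives to the true value of $c_U$. Then $P_t\ge\pi_tP_\infty$, so $D_t\ge\pi_tD(P_\infty)$. Also, $D$ is upper semicontinuous, being an infimum of linear functions. Hence $D_t\to D(P_\infty)$.

If $I=\{j\}$ or $T=I$, this limit is $\sigma^2$. Otherwise we run a second phase. Starting from $P_\infty$, merge $T\setminus I$ into one coordinate $c_*$ and localize that coordinate. Given $c_U$, it equals a constant minus $c_i+c_j$. Thus (9) holds again, with $E_t=\mathcal E_*(h)$, and the final value of $D$ is $\sigma^2$.

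**Bounding the defect.** Let $A$ be the expected integral of $E_t$ over both phases. The process $D_t$ is bounded and starts at $\hat\sigma^2$, so (9) gives
$$\mathbb E(M-\hat M)^2=\hat\sigma^2-\mathbb E\sigma^2\le A.$$
If $\hat\sigma=0$, then $\delta=0$. Otherwise let $\Phi(x)=(x-\hat\sigma^2)^2/(x+\hat\sigma^2)$. For $x\ge0$,
$$\Phi(x)\ge(\sqrt x-\hat\sigma)^2,\qquad|\Phi'(x)|\le3,\qquad0\le x\Phi''(x)\le2.$$
By (9), the drift of $\Phi(D_t)$ is at most $4E_t$. Since $\Phi(D_0)=0$, we get $\mathbb E(\sigma-\hat\sigma)^2\le4A$. Thus $\delta\le5A$.

**Dividing the entropy among the vertices of $T$.** Consider the first phase. For $x\in T$, let $h^x_v$ be the probability that the random walk with conductances $k$, started at $v$, first meets $T$ at $x$. The function $h^x$ minimizes the energy among functions equal to $1$ at $x$ and to $0$ on the rest of $T$. Define
$$A_x=\mathbb E\int_0^\infty\sum_{v\in U}\mathcal E_v(h^x)\,dt.$$
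This number does not depend on $I$. Since $h^x\ge0$ and $\sum_xh^x\le1$, we have $\sum_x(h_v^x-h_{v'}^x)^2\le2$ for all $v,v'$. Hence $\sum_x\mathcal E_v(h^x)\le2\operatorname{Var}_t(c_v)$, and (8) gives $\sum_xA_x\le4H(c_U)$.

If $I=\{j\}$, we may take $h=h^j$, so $A=A_j$.

Now let $I=\{i,j\}$. Up to an additive constant, $h$ minimizes the energy subject to $h_i=0$, $h_j=1$, and $h$ being constant on $T\setminus I$. Truncation to $[0,1]$ does not increase energy, so that constant $\alpha$ may be taken in $[0,1]$. Subtracting it, we may take $h=(1-\alpha)h^j-\alpha h^i$. By convexity, $\mathcal E_v(h)\le\mathcal E_v(h^i)+\mathcal E_v(h^j)$, so the first phase contributes at most $A_i+A_j$.

In the second phase, the same truncation gives $\mathcal E_*(h)\le\operatorname{Var}_t(c_*)$. By (8), this phase contributes at most $2H(c_*\mid c_U)\le2H(c_i)+2H(c_j)$. The numbers $a_x=5A_x+10H(c_x)$ therefore have both required properties. ∎

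## B. Proof of Theorem 2: Additional Details

**Passing to Poisson counts.** Replace each $n_f$ by a $\text{Binomial}(k,w_f/k)$ variable. Then $d$ is an independent sum of Bernoulli multiples of the $b_f$, so it is stable. As $k\to\infty$, the mass function of $n$ converges pointwise to the Poisson mass function and is bounded by $e^N$ times it.

By dominated convergence, the entropies $H(d_x)$ converge. So do the conditional laws, means and variances given each possible value of $\Gamma$. The covariance of $n$ converges to a nonsingular matrix, so the affine projections converge too. Along a subsequence the numbers $a_x$ converge, and Fatou's lemma gives Proposition 3 for the Poisson model. For the same reason, it suffices to prove (4) when $p$ is the law of an integer plus a sum of independent Bernoulli variables.

**Proof of (4).** We use a standard smoothing argument (cf. Barbour and Xia, 1999). Write $\nabla p(k)=p(k-1)-p(k)$. Let $\pi_l$ be the Bernoulli parameters, and let $p_l$ be the law with summand $l$ removed. Then
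$$(k-M)p(k)=\sum_l\pi_l(1-\pi_l)\nabla p_l(k),\qquad p=p_l+\pi_l\nabla p_l.$$
It follows that
$$(1+\sigma^2)\nabla p(k)-(k-M)p(k)=\nabla p(k)+\sum_l\pi_l^2(1-\pi_l)\nabla^2p_l(k).\tag{10}$$
A Bernoulli sum with variance $s^2$ is unimodal, and its characteristic function has modulus at most $e^{-s^2(1-\cos\theta)}$. The $\ell_1$ norm of its first difference is twice its largest mass, which is $O((1+s^2)^{-1/2})$ by Fourier inversion.

Split the summands of $p_l$ into two groups, each with variance at least $\sigma^2/2-1/4$. Applying one difference to each group gives $\|\nabla^2p_l\|_1\lesssim1/(1+\sigma^2)$. The right side of (10) therefore has $\ell_1$ norm $O(1)$, which proves (4).

**Proof of (5).** Let $p'(k)=p(k-1)$. By Cauchy–Schwarz,
$$1=\Big(\sum_k(k-M)\big(p'(k)-p(k)\big)\Big)^2\le(4\sigma^2+2)\sum_k\big(\sqrt{p'(k)}-\sqrt{p(k)}\big)^2.$$
The last sum is at most the Kullback–Leibler divergence of $p'$ from $p$.

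**The entropy derivative.** Let $P$ be the mass function of $d_{V\setminus S}$, and restrict each $b_f$ to $V\setminus S$. For Poisson counts,
$$m_f^S(y)=w_f\frac{P(y-b_f)}{P(y)},\qquad \tau\,\partial_\tau P(y)=\sum_fw_f\big(P(y-b_f)-P(y)\big).$$
Differentiating the entropy and shifting the summation index gives
$$\tau\,\partial_\tau H(d_{V\setminus S})=\sum_fw_f\sum_yP(y-b_f)\log\frac{P(y-b_f)}{P(y)}=\mathcal K(S).$$
To justify termwise differentiation, note that $P(y)$ is at most $e^N$ times its value at $\tau=1$. If a table $n$ has margins $y$, then $|\log P(y)|\le|\log\Pr(n)|\le C(1+\|n\|_1^2)$, where $C$ depends only on $\mu$ and $N$. All the series therefore converge uniformly for $\tau\in[1/2,1]$. ∎
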